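\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\SEP}{\mathsf{SEP}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\tv}[1]{\|#1\|_{\mathrm{TV}}}
\newcommand{\Merr}{\mathfrak{M}^{\mathsf{err}}}
\newcommand{\Msm}{\mathfrak{M}^{\mathsf{smooth}}}

\title{Smooth Privacy and Statistical Risk:\\
The Price of Smoothness in Every Geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Smooth, or metric, differential privacy makes the privacy loss
proportional to the distance by which the data move. Barber and Duchi
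found that this strengthening is free for Euclidean mean estimation. We
determine its worst-case price over all statistical problems, in every
proper metric space. If a problem can be solved privately despite
measurement errors of size $\gamma$, then smoothness at radius
$r\ge\gamma$ multiplies the sample size by at most
$O(\SEP\cdot r/\gamma)$, where $\SEP$ is the separation modulus, an
invariant defined through random partitions of the space. Our main result
is that this factor is necessary in every space, already for binary
testing. At $r=\gamma$ the price is thus constant on trees and planar
graphs, of order $\sqrt d$ in Euclidean space, and of order $d$ in
$\ell_1^d$. For continuous functionals that can be estimated under all
distributions, we prove a second law, which ignores the geometry:
quadratically many observations always suffice and are sometimes
necessary.
\end{abstract}

\section{Introduction}

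This paper compares two definitions of privacy by asking how much data
each one needs. Differential privacy~\cite{DMNS} limits the effect of
replacing one observation by any other. Smooth differential privacy, in
the terminology of Barber and Duchi~\cite{BD}, also requires that moving
an observation a short distance have a proportionally small effect. The
difference matters in large samples. A differentially private estimator
may change its answer completely when every observation shifts
imperceptibly, and a smooth estimator may not. Closely related
requirements go by the names of metric privacy~\cite{CABP} and
geo-indistinguishability~\cite{ABCP}.

Barber and Duchi proposed that definitions of privacy be compared through
their minimax risks. They showed that the two definitions above give the
same rates for estimating a mean in $\R^d$, and they drew the tentative
conclusion that one can strengthen differential privacy at no statistical
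cost. Other work obtains rates under metric privacy for particular tasks,
such as releasing a measure~\cite{BSV}. General comparisons, valid for all
statistical tasks, are known between differential privacy and notions
such as replicability~\cite{BGH}. We know of no such comparison for
smoothness.

A meaningful comparison must exclude parameters that are read off the
low-order digits of the data, since no smooth estimator can recover
those. We therefore start from a private estimator that stays accurate
when each observation carries an arbitrary measurement error of size at
most $\gamma$. There is a simple way to make it smooth: subsample the
data, and round each observation using a random partition of the sample
space. The cost of this method is the separation modulus of the space, a
quantity studied in approximation algorithms and in the theory of
Lipschitz extension~\cite{Bartal,CCGGP,LN,Naor}. The method ignores the
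problem being solved, so one might expect to do much better.

We show that, in the worst case, one cannot. From any finite metric space
with no good random partition, we construct a testing problem on which
the simple method is optimal up to a universal constant. The price of
smoothness is therefore a purely geometric quantity. Known estimates of
that quantity then give the price in many spaces at once; for instance,
it is at least of order $\sqrt d$ for every norm on $\R^d$. The lower
bound holds even for estimators that are smooth only in total variation.

The proof uses ideas from several sources. The obstruction to
partitioning is expressed as a flow, in the spirit of Block and
Weinberger's characterization of non-amenability~\cite{BW}. The parameter
set is the mod~$2$ homology cover of a graph of large girth, which
Arzhantseva, Guentner, and \v{S}pakula~\cite{AGS} used to separate coarse
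amenability from embeddability in Hilbert space. The statistical effect
we exploit is a gap between perturbing a population and perturbing a
realized sample, which Blanc et al.~\cite{BLMT} and Blanc and
Valiant~\cite{BV} study in robust statistics. What is new is the testing
problem, its private solution, and the resulting characterization.

Section~\ref{sec:def} contains the definitions and the main theorem.
Section~\ref{sec:lower} gives lower bounds, beginning with an elementary
Euclidean example, and Section~\ref{sec:upper} gives mechanisms that match
them. Table~\ref{tab} collects the results. Section~\ref{sec:open} lists
open questions, and the longer proofs are in the appendices.

\paragraph{Notation}
Throughout, $(\X,\rho)$ is a proper metric space (closed balls are
compact) with at least two points. A \emph{record} consists of a position
in $\X$ and a \emph{tag} from a countable set, which holds any categorical
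attributes. Records with the same tag are at the distance of their
positions, and records with different tags are at distance $\infty$. A
channel $Q(\cdot\mid x_{1:n})$ is a Markov kernel from samples to outputs.
Two samples are neighbors if they differ in at most one record. We write
$\tv{\mu-\mu'}=\sup_A|\mu(A)-\mu'(A)|$. The symbols $c$, $C$, $\lesssim$,
and $\asymp$ involve only universal positive constants.

\section{Definitions of privacy and of its price}
\label{sec:def}

\subsection{Differential privacy and its smooth variants}

\begin{definition}[\cite{DMNS,DKMMN}]
A channel $Q$ is $(\eps,\delta)$-differentially private if
$Q(A\mid x)\le e^\eps Q(A\mid x')+\delta$ for all neighbors $x,x'$ and all
measurable $A$.
\end{definition}

For a radius $r>0$, let
$d_r(x,x')=\sum_i\min\{1,\rho(x_i,x_i')/r\}$.

\begin{definition}
A channel $Q$ is \emph{$(\eps,\delta)$-smooth at radius $r$} if for all
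neighbors $x,x'$ and all measurable $A$,
\[
Q(A\mid x)\le e^{\eps d_r(x,x')}Q(A\mid x')+\delta\,d_r(x,x').
\]
\end{definition}

We omit $\delta$ when it is zero. That case is Definition~2 of~\cite{BD},
as one sees by changing one record at a time. The same telescoping shows
that every $(\eps,\delta)$-smooth channel satisfies
\begin{equation}
\label{eq:tv}
\tv{Q(\cdot\mid x)-Q(\cdot\mid x')}\le(\eps+\delta)\,d_r(x,x')
\quad\text{for all samples }x,x'.
\end{equation}

\subsection{Measurement error and minimax risk}

\begin{example}[Two point masses]
\label{ex:two}
Suppose the population is a point mass at one of two positions at distance
$3\gamma$. For $\eps\le1$, a noisy majority vote identifies the position
from $O(1/\eps)$ records under $\eps$-differential privacy. It does so
even if every record is displaced by up to $\gamma$. By~\eqref{eq:tv}, an
$\eps$-smooth test at radius $r$ needs at least $cr/(\gamma\eps)$ records.
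\end{example}

Any general bound must therefore depend on the resolution $\gamma$ at
which the problem can be solved. We formalize this as follows.

\begin{definition}
A distribution $P'$ on records is a \emph{$\gamma$-perturbation} of $P$ if
there is a coupling of $X\sim P$ and $X'\sim P'$ with
$\rho(X,X')\le\gamma$ almost surely.
\end{definition}

A \emph{statistical problem} is a family $\mathcal P$ of distributions on
records together with a loss $\mathcal L(\widehat\theta,P)\ge0$. Its two
minimax risks are
\[
\Merr_n(\eps,\gamma)=\inf_Q\ \sup_{P\in\mathcal P}\ \sup_{P'}\
\E_{(P')^n,Q}\,\mathcal L(\widehat\theta,P),
\qquad
\Msm_m(\eps,r)=\inf_{\widetilde Q}\ \sup_{P\in\mathcal P}\
\E_{P^m,\widetilde Q}\,\mathcal L(\widehat\theta,P).
\]
Here $Q$ ranges over $\eps$-differentially private channels, $P'$ over
$\gamma$-perturbations of $P$, and $\widetilde Q$ over channels that are
$\eps$-smooth at radius $r$. The smooth estimator receives error-free
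data, which only strengthens our lower bounds. A \emph{testing problem}
has a parameter $\theta(P)\in\{\pm1\}$ and loss
$\mathbf 1\{\widehat\theta\ne\theta(P)\}$.

\begin{definition}
For $k\ge1$, the \emph{price of smoothness} $\Pi(\X,k)$ is the infimum of
the numbers $L$ such that
\[
\Msm_m(\eps,k\gamma)\le\Merr_n(\eps,\gamma)
\]
for every statistical problem, every $\gamma>0$ and $\eps\in(0,1]$, and
all sample sizes with $m\ge Ln$.
\end{definition}

\subsection{The separation modulus}

\begin{definition}[see \cite{Naor}]
For a finite metric space $F$, let $\SEP(F)$ be the least $\sigma$ with
the following property. For every $D>0$, some random partition of $F$ into
sets of diameter at most $D$ separates each pair $x,x'$ with probability
at most $\sigma\rho(x,x')/D$. In general, $\SEP(\X)$ is the supremum of
$\SEP(F)$ over finite $F\subset\X$.
\end{definition}

We always have $\SEP(\X)\ge1$. Our main result identifies the statistical
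quantity with the geometric one.

\begin{theorem}
\label{thm:main}
For every proper metric space $\X$ with at least two points and every
$k\ge1$,
\[
c\,k\,\SEP(\X)\ \le\ \Pi(\X,k)\ \le\ 2\,k\,\SEP(\X).
\]
\end{theorem}

The upper bound is Proposition~\ref{prop:upper}. The lower bound follows
from Theorem~\ref{thm:lower} when $\SEP(\X)>500$, and from
Example~\ref{ex:two} otherwise.

\section{Lower bounds on smoothly private estimation}
\label{sec:lower}

\paragraph{Our approach}
All our lower bounds use Le Cam's method with a coupling, as is common for
differential privacy~\cite{BD,ASZ}.

\begin{lemma}
\label{lem:lecam}
In a testing problem, let $X$ and $X'$ be jointly distributed samples of
size $m$. Suppose the law of $X$ is within total variation $\eta$ of a
mixture of laws $P^m$ with $\theta(P)=1$, and likewise for $X'$ with
$\theta(P)=-1$. Then every channel that is $(\eps,\delta)$-smooth at
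radius $r$ has maximum risk at least
\[
\tfrac12\bigl(1-2\eta-(\eps+\delta)\,\E\,d_r(X,X')\bigr).
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:tv}, the probabilities of the output $1$ under the two
mixtures differ by at most $2\eta+(\eps+\delta)\E\,d_r(X,X')$.
\end{proof}

We thus need problems in which a tiny displacement chosen after seeing the
sample reverses the answer, although no much larger displacement chosen in
advance can do so.

\subsection{A simple problem in Euclidean space}

\begin{proposition}
\label{prop:simple}
Let $\X=\ell_2^d$ and $\gamma>0$. There is a testing problem with
$\Merr_n(1,\gamma)\le1/10$ for some $n\le C$, and
$\Msm_m(1,\gamma)\ge2/5$ for all $m\le(d/2500)^{1/3}$.
\end{proposition}

\begin{proof}
Let $a\in\{0,1\}^d$ be a nuisance parameter. With probability $1/2$, a
record has a null tag and position $10\gamma a/\sqrt d$. Otherwise it has
position $0$ and tag $(i,\theta(-1)^{a_i})$, with $i$ uniform in $[d]$.

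Rounding a position that was displaced by at most $\gamma$ recovers all
but $d/25$ coordinates of $a$. A pair of records of different kinds
therefore yields a vote that equals $\theta$ with probability at least
$24/25$. Summing the votes of constantly many disjoint pairs and adding
Laplace noise of scale $2$ gives the private test.

For the lower bound, draw $a$ uniformly and draw $X$ with $\theta=1$. Let
$a'$ differ from $a$ exactly in the coordinates named by the tags of $X$.
Then $a'$ is uniform and independent of the kinds and indices of the
records. Replacing $a$ by $a'$ in the positions thus gives a sample $X'$
from the parameters $(a',-1)$. Since
$d_\gamma(X,X')\le10m^{3/2}/\sqrt d\le1/5$, Lemma~\ref{lem:lecam} applies.
\end{proof}

\subsection{Lower bounds in every metric space}

Proposition~\ref{prop:simple} shows that smoothness is not free, but it
relies on coordinates and falls short of $\SEP(\ell_2^d)\asymp\sqrt d$.
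The next theorem has neither defect. The aspect ratio of a finite space is
its diameter divided by its smallest positive distance.

\begin{theorem}
\label{thm:lower}
Let $F\subset\X$ have $N$ points and aspect ratio $\Phi$, and let
$500\le\sigma<\SEP(F)$. There is $\gamma>0$ such that the following holds
for every $r\ge\gamma$, every
\begin{equation}
\label{eq:eps}
0<\eps\le\frac{c\,\gamma}{r\,\sigma^2\Phi\log(N\Phi)},
\end{equation}
and every sufficiently large $n$. Some testing problem with positions in
$F$ and finitely many tags has both of the following properties.
\begin{enumerate}
\item[(i)] $\Merr_n(\eps,\gamma)\le1/10$.
\item[(ii)] If $m\le c\,\sigma(r/\gamma)\,n$, then every channel on $m$
records that is $(\eps,\eps)$-smooth at radius $r$ has maximum risk at
least $2/5$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}; we describe the idea here. In
Proposition~\ref{prop:simple}, each additional tag forces one more
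coordinate to move. We avoid this loss by making the nuisance parameter a
vertex in a graph of enormous degree. The sample contains noisy votes for
$\theta$, which must be decoded using that vertex. Any nearby vertex fixed
in advance decodes them correctly. Among the very many neighbors, however,
there is one that explains the realized votes equally well with $\theta$
reversed. A single step in the graph moves the data very little, and this
defeats every smooth test.

The harder task is to ensure that a private test exists. Such a test needs
an approximate vertex which no change of $O(1/\eps)$ records can steer
toward a misleading neighbor. This is where the geometry enters. The
absence of good partitions gives, by duality, a flow that points outward
on average from every ball. We map the graph into $F$ so that these flows
orient nearly all nearby edges toward the true vertex, whatever the
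measurement errors are. The number of exceptional edges does not depend on
the degree. Following the orientation therefore leads into a small set of
vertices that is determined before the votes are drawn.

For a concrete case, take $F=\{0,1\}^d\subset\ell_2^d$. A subset of
diameter at most $\sqrt d/2$ lies in a Hamming ball of radius $d/4$, so it
has at most $2^{0.82d}$ points. By the edge isoperimetric inequality, a
partition into such subsets cuts at least $18\%$ of the edges of the cube.
Hence $\SEP(F)\ge0.09\sqrt d$. For $r=\gamma$, the full price $\sqrt d$ is
thus paid whenever $\eps\le cd^{-5/2}$. In a normed space the tags are
unnecessary, since we may use a distant translate of $F$ for each tag.

\subsection{Lower bounds for continuous functionals}

The preceding problems have restricted families $\mathcal P$. We now
consider parameters that must be estimated under every distribution. Let
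$\theta$ map all distributions on the sample space into a metric space
$(\Theta,\dist)$. We call $\theta$ \emph{$(\gamma,u)$-continuous} if
$\dist(\theta(P),\theta(P'))\le u$ whenever $P'$ is a
$\gamma$-perturbation of $P$. We call a channel \emph{$u$-accurate} if,
under every $P$, its output is within $u$ of $\theta(P)$ with probability
at least $9/10$.

\begin{proposition}
\label{prop:quadlower}
For each $u\in(0,1)$ there is a constant $C_u$ such that the following
holds for all $M\ge1$ and $\gamma>0$. On some finite subset of a Euclidean
space there is a $(\gamma,u)$-continuous functional with values in
$[-1,1]$ such that:
\begin{enumerate}
\item[(i)] some $1$-differentially private channel on at most $C_u\sqrt M$
records is $u$-accurate;
\item[(ii)] every channel on at most $M$ records that is $1$-smooth at
radius $\gamma$ errs by more than $1/2$ with probability at least $2/5$
under some $P$.
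\end{enumerate}
\end{proposition}

Appendix~\ref{app:quadlower} contains the proof.

\section{Matching upper bounds}
\label{sec:upper}

\paragraph{A mechanism based on random partitions}
The first mechanism combines randomized rounding with amplification by
subsampling~\cite{KLNRS}. Let $\sigma=\SEP(\X)<\infty$. There are
distributions $\mu_x$, each supported within distance $\gamma$ of $x$,
such that
\begin{equation}
\label{eq:kernel}
\tv{\mu_x-\mu_{x'}}\le\sigma\rho(x,x')/\gamma .
\end{equation}
On a finite set, take a random partition at scale $D=\gamma$, and let
$\mu_x$ be the law of the first-listed point in the part containing $x$.
In general, do this for each initial segment of a dense sequence. Since
balls are compact, a diagonal subsequence converges weakly at every point
of the sequence. The limits satisfy~\eqref{eq:kernel} by lower
semicontinuity, and they extend to $\X$ by continuity in total variation.

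Given a channel $Q$ on $n$ records, define $\widetilde Q$ on $m$ records
as follows. Choose a uniformly random ordered $n$-tuple of distinct
indices. Independently replace each chosen position $x$ by a draw from
$\mu_x$, keeping its tag. Then apply $Q$.

\begin{proposition}
\label{prop:upper}
Let $\eps\le1$, $r\ge\gamma$, and $m\ge2\sigma(r/\gamma)n$. If $Q$ is
$(\eps,\delta)$-differentially private, then $\widetilde Q$ is
$(\eps,\delta)$-smooth at radius $r$. Its output under $P^m$ has the law
of the output of $Q$ under $(P')^n$, for a $\gamma$-perturbation $P'$ of
$P$.
\end{proposition}

\begin{proof}
The second claim holds with $P'=\int\mu_x\,dP(x)$. For the first, let
$x,x'$ differ only at index $j$. Generate the tuple by choosing $n$
indices other than $j$, selecting a uniform slot, and putting $j$ in that
slot with probability $n/m$. Condition on the slot and on the rounded
values of the $n$ records first chosen. Let $q(w)$ be the probability that
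$Q$ assigns to a set $A$ when the slot holds the record $w$. Privacy gives
$\sup q-\inf q\le2\eps\inf q+\delta$.

The conditional probability of $A$ under $x'$ is an average of values of
$q$, so it is at least $\inf q$. The conditional probability under $x$
exceeds it by at most
\[
\frac nm\min\Bigl\{1,\frac{\sigma\rho(x_j,x_j')}{\gamma}\Bigr\}
(\sup q-\inf q)\le\frac{d_r(x,x')}2\,(2\eps\inf q+\delta).
\]
Averaging gives
$\widetilde Q(A\mid x)\le(1+\eps d_r(x,x'))\widetilde Q(A\mid x')
+\delta d_r(x,x')$.
\end{proof}

\paragraph{A mechanism that ignores the geometry}
For continuous functionals, the exponential mechanism~\cite{MT} over a
packing, as used by Hardt and Talwar~\cite{HT}, gives a bound that does
not involve $\SEP(\X)$. We prove the following in
Appendix~\ref{app:quadupper}.

\begin{proposition}
\label{prop:quadupper}
Let $\theta$ be measurable and $(\gamma,u)$-continuous, and suppose some
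$\eps$-differentially private channel on $n$ records is $u$-accurate. If
$r\ge\gamma$ and $m\ge100n^2r/\gamma$, then some channel on $m$ records is
$\eps$-smooth at radius $r$ and, under every $P$, has error at most $7u$
with probability at least $0.85$.
\end{proposition}

Proposition~\ref{prop:quadlower} with $u=1/20$ shows that $n^2$ is the
correct order.

Table~\ref{tab} combines our results with published values of the
separation modulus. Planar graph metrics, including trees, have
$\SEP\asymp1$~\cite{KPR}. For $1\le p\le\infty$ one has
$\SEP(\ell_p^d)\asymp d^{\max\{1/2,1/p\}}$, and every $d$-dimensional
normed space has $\sqrt d\lesssim\SEP\lesssim d$~\cite{CCGGP,Naor}. The
largest modulus of an $N$-point space is of order $\log N$~\cite{Bartal}.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l||c|c|}
\hline
Problems & Space & Upper bound & Lower bound\\ \hline\hline
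All & any proper $\X$ & $n\,\SEP(\X)$ & $n\,\SEP(\X)$\\ \hline
All & trees, planar graphs & $n$ & $n$\\ \hline
All & $\ell_p^d$, $2\le p\le\infty$ & $n\sqrt d$ & $n\sqrt d$\\ \hline
All & $\ell_p^d$, $1\le p\le2$ & $n\,d^{1/p}$ & $n\,d^{1/p}$\\ \hline
All & worst $N$-point space & $n\log N$ & $n\log N$\\ \hline
Continuous functionals & worst space & $n^2$ & $n^2$\\ \hline
\end{tabular}
\caption{\label{tab}Worst-case sample size, up to constants, for
smoothness at radius $r=\gamma$ when $n$ records suffice under
differential privacy. The last row allows a constant factor in the
accuracy and in the failure probability.}
\end{table}

\section{Summary and open questions}
\label{sec:open}

The agreement between smooth and ordinary differential privacy that Barber
and Duchi found for means extends to all problems, with a constant factor
in sample size at $r=\gamma$, exactly when the sample space has bounded
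separation modulus. In general the modulus is the price.
Proposition~\ref{prop:upper} allows $\delta>0$, and
Theorem~\ref{thm:lower} uses smoothness only through~\eqref{eq:tv}.
Weakening the smoothness requirement to its approximate or total variation
form therefore does not lower the price.

Some questions remain. The price $\Pi$ is a worst case over $\eps\le1$,
and Theorem~\ref{thm:lower} attains it with small $\eps$ and very large
$n$. At $\eps=1$ in $\ell_2^d$, our results only place the price between
$d^{1/3}$ and $d^{1/2}$. The example in Proposition~\ref{prop:quadlower}
has dimension exponential in $M$, and we do not know the joint dependence
on $n$ and $d$ for continuous functionals. Finally, it would be useful to
have a criterion that tells whether a given problem behaves like mean
estimation.

\appendix

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:main}

Since $\sigma<\SEP(F)$, there is $\gamma>0$ with the following property.
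\begin{equation}
\label{eq:nopart}
\parbox{0.82\textwidth}{No random partition of $F$ into sets of diameter
at most $6\gamma$ separates every pair $x,x'$ with probability at most
$\sigma\rho(x,x')/(6\gamma)$.}
\end{equation}
Join two points of $F$ when they are within distance $\gamma$. Some
connected component has diameter greater than $6\gamma$, because otherwise
the components would form a partition contradicting~\eqref{eq:nopart}.
Following a path in that component, we find $x_0,x_1\in F$ with
\begin{equation}
\label{eq:pair}
2\gamma<\rho(x_0,x_1)\le3\gamma .
\end{equation}

\subsection{Outward flows}

\begin{lemma}
\label{lem:flow}
There are a symmetric distribution $\nu$ on pairs of distinct points of
$F$, with rational probabilities, and antisymmetric functions
$h_y:F^2\to[-1,1]$ for $y\in F$, with the following property. For
$(U,U')\sim\nu$, define
\[
\bar h_y(x)=\E[h_y(x,U')\mid U=x],\qquad
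\lambda(x)=\min_{y:\ \rho(x,y)\le3\gamma}\bar h_y(x),
\]
and set $\lambda=\E\,\lambda(U)$ and $\kappa=\E\,\rho(U,U')/\gamma$. Then
$\lambda\ge\sigma\kappa/13$.
\end{lemma}

\begin{proof}
Let $\mathcal K$ be the compact convex set of families $(\mu_x)_{x\in F}$
of distributions on $F$ in which $\mu_x$ is supported within $3\gamma$ of
$x$. For any such family, correlated sampling~\cite{KT} gives jointly
distributed $Y_x\sim\mu_x$ with
$\Pr(Y_x\ne Y_{x'})\le2\tv{\mu_x-\mu_{x'}}$. The level sets of
$x\mapsto Y_x$ have diameter at most $6\gamma$. By~\eqref{eq:nopart}, some
pair therefore has $\tv{\mu_x-\mu_{x'}}>\sigma\rho(x,x')/(12\gamma)$.

The minimax theorem now gives one symmetric $\nu$ such that
$\E\tv{\mu_U-\mu_{U'}}\ge\sigma\kappa/12$ for every $\mu\in\mathcal K$. By
the symmetry of $\nu$,
\[
\E\tv{\mu_U-\mu_{U'}}=\max_h\ \E\sum_y\mu_U(y)\,h_y(U,U'),
\]
where the maximum is over antisymmetric $h_y$ bounded by $1$. Exchange
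this maximum with the minimum over $\mathcal K$. For fixed $h$ the minimum
equals $\lambda$, so some $h$ has $\lambda\ge\sigma\kappa/12$. Both sides
are continuous in $\nu$ and $\kappa>0$, so a nearby rational $\nu$
satisfies the stated bound.
\end{proof}

Note that $0<\lambda\le1$. We fix the following parameters, in this order:
\begin{gather*}
R=\Bigl\lfloor\frac\sigma{500}\Bigr\rfloor,\qquad
B=\Bigl\lceil\frac{15N}{\lambda^2}\Bigr\rceil,\qquad
A=128\log(200RB),\\
L=\frac{Rr}{3000\gamma},\qquad
\Delta=\bigl\lceil400e^{16RLA}\bigr\rceil,\qquad
t=\Bigl\lceil\frac8\eps\Bigr\rceil .
\end{gather*}
Here $R$ will be a search radius, $B$ a bound on the number of exceptional
edges, $L$ the sample overhead, and $\Delta$ the degree of our graph. We
will use
\begin{equation}
\label{eq:params}
4R\kappa\le\lambda/8
\qquad\text{and}\qquad
t\lambda\ge20R\log\Delta .
\end{equation}
The first inequality follows from Lemma~\ref{lem:flow}. For the second,
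$F$ has diameter greater than $6\gamma$, so $\kappa\ge6/\Phi$ and
$1/\lambda\le3\Phi/\sigma$. Hence $A\lesssim\log(N\Phi)$ and
$R\log\Delta/\lambda\lesssim(r/\gamma)\sigma^2\Phi\log(N\Phi)$. The second
inequality thus follows from~\eqref{eq:eps}.

\subsection{A graph with many maps into $F$}

The \emph{$\nu$-chain} on a rooted tree labels the root with a copy of
$U$. Given the label $x$ of a vertex, it labels the children independently
with the law of $U'$ given $U=x$.

\begin{lemma}
\label{lem:graph}
There are an integer $g\ge4R+2$, a finite $\Delta$-regular graph $G$ with
girth at least $g$ and at most $\Delta^{2g}$ vertices, and a finite family
of maps $\pi_\omega:G\to F$, $\omega\in\Omega$, such that for uniform
$\omega$:
\begin{enumerate}
\item[(a)] $(\pi_\omega(u),\pi_\omega(u'))\sim\nu$ for every edge
$\{u,u'\}$;
\item[(b)] on each ball of radius $2R$, the law of $\pi_\omega$ is within
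total variation $1/(4B)$ of the $\nu$-chain rooted at the center.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a large finite set $\Omega$ such that each $|\Omega|\nu(x,x')$ is an
integer, and a map $\pi:\Omega\to F$ under which a uniform point has the
law of $U$. Choose perfect matchings $\tau_1,\dots,\tau_\Delta$ of
$\Omega$ independently. Each is uniform among the matchings that join
$\pi^{-1}(x)$ to $\pi^{-1}(x')$ by exactly $|\Omega|\nu(x,x')$ edges, for
all $x\ne x'$. Viewing the matchings as involutions, we have
$(\pi(\omega),\pi(\tau_i\omega))\sim\nu$ for each $i$.

Words in the $\tau_i$ with no immediate repetition index the
$\Delta$-regular tree. Call the family $(\pi(w\omega))_w$, over such words
of length at most $2R$, the pattern of $\omega$. Explore the patterns of
two independent uniform points one edge at a time. The number of steps
does not depend on $|\Omega|$. Up to an error $O(1/|\Omega|)$, each step
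reaches a new point whose label follows the transition law of $\nu$. The
two patterns therefore converge to independent $\nu$-chains as
$|\Omega|\to\infty$. So the frequency of each pattern in $\Omega$ has the
right limiting mean and vanishing variance. Fix $\Omega$ and matchings for
which the frequencies are within total variation $1/(4B)$ of the chain.

Choose $g\ge4R+2$ with $\Delta^g\ge8\,|\Omega|!$. Erd\H{o}s and
Sachs~\cite{ES} give a $\Delta$-regular graph of girth at least $g$ on at
most $4\Delta^g$ vertices. Let $G_0$ be its bipartite double cover, with a
proper edge coloring by $\Delta$ colors. The vertices of $G$ are pairs
$(w,\varphi)$, where $w\in G_0$ and $\varphi$ is a permutation of
$\Omega$. Join $(w,\varphi)$ to $(w',\tau_i\circ\varphi)$ when $\{w,w'\}$
has color $i$. Since $G$ covers $G_0$, it has the required degree and
girth, and it has at most $\Delta^{2g}$ vertices. Finally, put
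$\pi_\omega(w,\varphi)=\pi(\varphi(\omega))$. Properties (a) and (b) hold
because $\varphi(\omega)$ is uniform.
\end{proof}

\subsection{The testing problem}

Let $E$ be the edge set of $G$. We identify subsets of $E$ with vectors in
$\mathbb F_2^E$, and write $\partial z$ for the indicator of the vertices
of odd degree in $z$. Fix a vertex $v_0$ and let
\[
\mathcal V=\{(v,z)\in G\times\mathbb F_2^E:\
\partial z=\mathbf 1_{v_0}+\mathbf 1_v\}.
\]
For each edge $e=\{v,v'\}$, join $(v,z)$ to $(v',z+\mathbf 1_e)$. This
makes $\mathcal V$ a finite $\Delta$-regular graph, the homology cover
used in~\cite{AGS}.

Put
\[
q_1=\frac{16t}{\lambda n},\qquad q_2=\frac{8t|E|}{Rn},\qquad
p=\frac1{8R},\qquad \beta=\sqrt{A/n}.
\]
Take $n$ large enough that $q_1+q_2\le1/2$, $\beta\le p$, and
$n\beta>16t$. For $(v,z)\in\mathcal V$ and $\theta\in\{\pm1\}$, a record
from $P_{v,z,\theta}$ is of one of three kinds, and its tag indicates
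which.
\begin{itemize}
\item With probability $q_1$ it is a \emph{location record}, with a
uniform tag $\omega\in\Omega$ and position $\pi_\omega(v)$.
\item With probability $q_2$ it is an \emph{edge record}, with a uniform
tag $e\in E$ and position $x_{z_e}$.
\item Otherwise it is a \emph{vote}, with position $x_0$ and tag
$(\chi,b)$. The vector $\chi\in\mathbb F_2^E$ has independent
Bernoulli$(p)$ coordinates, and $b\in\{\pm1\}$ satisfies
$\E[b\mid\chi]=\beta\theta(-1)^{\chi\cdot z}$.
\end{itemize}
Distinct parameters give distinct distributions. The goal is to determine
$\theta$.

\subsection{Smooth tests fail}

Let $m\le Ln$. Since $R\ge\sigma/1000$, this covers the range in part~(ii).
Choose a uniform directed edge of $\mathcal V$, from $(v,z)$ to $(v',z')$
with $z'=z+\mathbf 1_e$. Given this edge, draw $m$ independent pairs of
records. The two records of a pair have the same kind and the same tag.
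The first takes its position from $(v,z)$, and the second from $(v',z')$.
Kinds and tags are distributed as above, except that the votes satisfy
\[
\E[b\mid\chi]=\beta(-1)^{\chi\cdot z}\,\frac{\chi_e}p
=-\beta(-1)^{\chi\cdot z'}\,\frac{\chi_e}p ,
\]
with $\chi_e$ read as a number in $\{0,1\}$. This is a valid law because
$\beta\le p$. Call the two samples $X$ and $X'$.

Given $(v,z)$, the law of $X$ is $\Delta^{-1}\sum_{e\ni v}J_e^m$, where
$J_e$ is the law of one record. Let $P=P_{v,z,1}$ and $\ell_e=dJ_e/dP$.
Summing first over $b$ gives
\[
\E_P[(\ell_e-1)(\ell_f-1)]=(1-q_1-q_2)\,\frac{\beta^2}{1-\beta^2}\,
\E\Bigl[\Bigl(\frac{\chi_e}p-1\Bigr)\Bigl(\frac{\chi_f}p-1\Bigr)\Bigr].
\]
This is zero for $e\ne f$, and at most $2\beta^2/p$ for $e=f$. The
chi-squared divergence of the law of $X$ from $P^m$ is therefore
\[
\frac1{\Delta^2}\sum_{e,f\ni v}\bigl((\E_P\,\ell_e\ell_f)^m-1\bigr)
\le\frac{e^{2m\beta^2/p}}{\Delta}\le\frac{e^{16RLA}}\Delta\le\frac1{400},
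\]
so the total variation distance is at most $1/40$. Given $(v',z')$, the
edge $e$ is uniform among those at $v'$. The same calculation thus puts
the law of $X'$ within $1/40$ of $P_{v',z',-1}^m$.

Only location records and edge records with tag $e$ differ between the two
samples. By Lemma~\ref{lem:graph}(a), \eqref{eq:pair}, and
Lemma~\ref{lem:flow},
\[
\E\,d_r(X,X')\le\frac{m\gamma}{r}\Bigl(q_1\kappa+\frac{3q_2}{|E|}\Bigr)
\le\frac{L\gamma t}{r}\Bigl(\frac{208}\sigma+\frac{24}R\Bigr)
\le\frac t{120}.
\]
Since $t\le9/\eps$, Lemma~\ref{lem:lecam} bounds the risk below by
$\frac12(1-\frac1{20}-\frac{18}{120})=\frac25$. This proves~(ii).

\subsection{A private test succeeds}

Fix $(v,z,\theta)$ and a $\gamma$-perturbation $P'$ of $P_{v,z,\theta}$.
Tags are unaffected by the perturbation. By~\eqref{eq:pair}, each edge
record still reveals $z_e$, through the nearer of $x_0$ and $x_1$. For a
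location record, let $y$ be the point of $F$ nearest to its position, with
ties broken in a fixed order. Then $\rho(y,\pi_\omega(v))\le2\gamma$.

The ball $T$ of radius $2R$ about $v$ is a tree. Direct its edges away
from $v$. Call an edge $(u,u')$ of $T$ \emph{exceptional} if
\[
\E\,h_y\bigl(\pi_\omega(u),\pi_\omega(u')\bigr)<\lambda/2,
\]
where $(\omega,y)$ comes from a location record under $P'$.

\begin{lemma}
\label{lem:exc}
There are fewer than $B$ exceptional edges.
\end{lemma}

\begin{proof}
For $u\in T$, the triangle inequality gives
$\E\,\rho(\pi_\omega(u),\pi_\omega(v))\le2R\kappa\gamma$. So
$\rho(y,\pi_\omega(u))\le3\gamma$ except with probability $2R\kappa$.
By~\eqref{eq:params},
\[
\E\,\bar h_y(\pi_\omega(u))\ge\lambda-4R\kappa\ge7\lambda/8 .
\]
For $e=(u,u')$ and $w\in F$, let
$D_e(w,\omega)=h_w(\pi_\omega(u),\pi_\omega(u'))-\bar h_w(\pi_\omega(u))$.
Each exceptional edge then has $\E\,D_e(y,\omega)\le-3\lambda/8$.

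Suppose there are $B$ exceptional edges, and let $D$ be the sum of their
functions $D_e$. Fix $w$. Under the exact $\nu$-chain, the summands are
martingale differences in breadth-first order, each with variance at most
$1$. Since $D^2\le4B^2$, Lemma~\ref{lem:graph}(b) gives
$\E\,D(w,\omega)^2\le2B$. Hence, however $y$ depends on $\omega$,
\[
\frac{3\lambda B}8\le\E\max_{w\in F}|D(w,\omega)|
\le\Bigl(\sum_{w\in F}\E\,D(w,\omega)^2\Bigr)^{1/2}\le\sqrt{2NB}.
\]
Thus $B\le128N/(9\lambda^2)$, contradicting the choice of $B$.
\end{proof}

Let $T^*$ be the smallest subtree of $T$ containing $v$ and all
exceptional edges. It has at most $2RB$ vertices, and it depends on $P'$
but not on the sample. For $u\in T$, let $z^u$ be $z$ plus the path in $T$
from $v$ to $u$. Given a sample, define
\[
S(u,u')=\sum_{\text{location records}}
h_y\bigl(\pi_\omega(u),\pi_\omega(u')\bigr),
\qquad
W(\zeta)=\sum_{\text{votes}}b\,(-1)^{\chi\cdot\zeta}.
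\]
Note that $S(u',u)=-S(u,u')$.

\begin{lemma}
\label{lem:events}
With probability at least $0.97$, a sample of size $n$ from $P'$ has the
following properties.
\begin{enumerate}
\item[(a)] $S(u,u')>2t$ for every non-exceptional edge $(u,u')$ of $T$.
\item[(b)] For every cycle of $G$, and every path of length $R$ starting
at $v$, more than $2t$ edge records have their tag on it.
\item[(c)] $\theta\,W(z^u)>2t$ for every $u\in T^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
We show that each property fails with probability at most $0.01$, using
\eqref{eq:params} and $\Delta\ge400$.

For (a), $S(u,u')$ is a sum of $n$ independent terms in $[-1,1]$. It has
mean at least $8t$ and variance at most $16t/\lambda$. By Bernstein's
inequality it is at most $4t$ with probability at most $e^{-t\lambda/3}$.
There are at most $\Delta^{3R}$ edges in $T$, and
$\Delta^{3R}e^{-t\lambda/3}\le0.01$.

For (b), the number of records on a fixed set of $j\ge R$ edges is
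binomial with mean $8tj/R\ge8t$. It is at most half its mean with
probability at most $e^{-tj/R}\le\Delta^{-20j}$. There are at most
$\Delta^R$ paths to consider. A cycle has length $j\ge g$, and the number
of cycles of length $j$ is at most $\Delta^{2g}\Delta^j\le\Delta^{3j}$.
Summing over $j$ proves the claim.

For (c), the mean of $\theta W(z^u)$ is at least
$\frac n2\beta(1-2p)^{2R}\ge n\beta/4$. By Hoeffding's inequality it is at
most $n\beta/8$ with probability at most $e^{-A/128}=1/(200RB)$. Now use
$n\beta/8>2t$ and $|T^*|\le2RB$.
\end{proof}

Consider the following deterministic test $\psi$, which breaks all ties in
a fixed order.
\begin{enumerate}
\item Choose $(u,\zeta)\in\mathcal V$ such that $\zeta$ disagrees with as
few edge records as possible.
\item Repeat $R$ times: if some neighbor $u'$ of $u$ has $S(u,u')<0$,
replace $(u,\zeta)$ by $(u',\zeta+\mathbf 1_{\{u,u'\}})$.
\item Output the sign of $W(\zeta)$.
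\end{enumerate}

\begin{lemma}
\label{lem:robust}
If a sample has the properties in Lemma~\ref{lem:events}, then $\psi$
outputs $\theta$ on every sample obtained from it by replacing at most $t$
records.
\end{lemma}

\begin{proof}
The true $z$ disagrees with at most $t$ edge records of the altered
sample. So the vector $\zeta$ of step~1 disagrees with at most $2t$ edge
records of the original sample. By (b), the edge set $z+\zeta$ contains no
cycle. Its boundary is $\mathbf 1_v+\mathbf 1_u$, so it is a path from $v$
to $u$, possibly empty. By (b) again, this path has length less than $R$.
Hence, throughout step~2, all edges examined lie in $T$ and
$\zeta=z^u$.

Replacing $t$ records changes each value of $S$ and $W$ by at most $2t$.
By (a), $S$ remains positive on every non-exceptional edge directed away
from $v$. If $u\notin T^*$, no edge at $u$ is exceptional, so the walk
moves one step toward $v$. If $u\in T^*$, the walk can only stay, move
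toward $v$, or cross an exceptional edge, so it remains in $T^*$. After
$R$ repetitions we therefore have $u\in T^*$. By (c), the output is
$\theta$.
\end{proof}

It remains to make $\psi$ private, for which we use the distance to
instability~\cite{DL}. Let $j(x)$ be the smaller of $t+1$ and the least
number of records of $x$ that must be replaced to change $\psi(x)$. The
score $\Psi(x)=\psi(x)(j(x)-\frac12)$ differs by at most $1$ between
neighbors. Output $s\in\{\pm1\}$ with probability
$1/(1+e^{-s\eps\Psi(x)})$. The logarithm of this probability is
$\eps$-Lipschitz in $\Psi$, so the test is $\eps$-differentially private.
By Lemmas~\ref{lem:events} and~\ref{lem:robust}, its error probability
under $P'$ is at most $0.03+e^{-\eps t}<1/10$. This proves~(i). \qed

\section{Proof of Proposition~\ref{prop:quadlower}}
\label{app:quadlower}

We may take $M$ to be an integer. Let $\xi=2^{-8/u}$. By the birthday
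bound there is an integer $k=O_u(\sqrt M)$ with the following property: if
a distribution gives mass more than $\xi$ to some $M$ values, then $k$
independent draws are all distinct with probability at most $u/2$. Choose
$s=O_u(\log2M)$ with $100M^22^{-s}/\xi\le u/4$, and let $K=10k^2+M$.

Let $\mathcal W$ be the family of $M$-element subsets of $[K]$. The sample
space is $[K]\times\{0,1\}^{\mathcal W}$, embedded in Euclidean space by
\[
(i,a)\mapsto\bigl(2\gamma e_i,\ (c_{i,w}a_w)_{w\in\mathcal W}\bigr),
\qquad
c_{i,w}=\begin{cases}\gamma/(10M)&i\in w,\\ 2\gamma&i\notin w.\end{cases}
\]
A displacement of at most $\gamma$ preserves the index $i$. It flips at
most $100M^2$ bits $a_w$, all with $w\ni i$.

Given $s$ records, let $n_w$ count those with $a_w=1$, and put
$\alpha_w=1-2n_w/s$. Define
\[
f=\Bigl(\prod_w\operatorname{sign}\alpha_w\Bigr)\min_w|\alpha_w|,
\qquad
\theta(P)=P^k(\text{all indices are distinct})\cdot\E_{P^s}f .
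\]
If every $n_w$ changes by at most $j$, then $f$ changes by at most $2j/s$.
This is clear when no sign changes. When the sign of some $\alpha_w$
changes, the old and new values of $|f|$ sum to at most $2j/s$.

\emph{Continuity.} A perturbation leaves the first factor of $\theta$
unchanged. If some $w$ contains the index with probability more than
$\xi$, that factor is at most $u/2$, and $\theta$ changes by at most $u$.
Otherwise, let $p_w$ be the probability that the perturbation flips bit
$w$. Then $p_w\le\xi$ and $\sum_wp_w\le100M^2$. Let
$j=\lceil us/4\rceil$. The probability that some bit is flipped in at
least $j$ of the $s$ records is at most
\[
2^s\sum_wp_w^{\,j}\le2^s\cdot100M^2\xi^{j-1}\le u/4 .
\]
Outside this event $f$ changes by at most $u/2$. So $\theta$ again changes
by at most $u$.

\emph{Part (i).} The functional is the mean of a $[-1,1]$-valued statistic
of $k+s$ records. Average this statistic over $C/u^2$ disjoint blocks and
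add Laplace noise.

\emph{Part (ii).} Let $P_a$ be the law of $(i,a)$ with $i$ uniform. Then
$(-1)^{\sum_wa_w}\theta(P_a)\ge0.95$. Draw $a$ uniformly among vectors of
even weight, and draw $X\sim P_a^m$. Let $w$ be the first set in
$\mathcal W$ containing all the sampled indices, and obtain $X'$ by
flipping $a_w$ in every record. The new vector is uniform among vectors of
odd weight and independent of the indices. Since
$d_\gamma(X,X')\le1/10$, Lemma~\ref{lem:lecam} shows that the sign of a
smooth estimator is wrong with probability at least $2/5$ under some
$P_a$. \qed

\section{Proof of Proposition~\ref{prop:quadupper}}
\label{app:quadupper}

Let $Q$ be the given channel, and write $P_x$ for the empirical
distribution of a sample $x$ of size $m$. We draw three consequences from
the existence of $Q$.

First, let $\mathcal C$ be a maximal set of values of $\theta$ at pairwise
distances greater than $2u$. The closed balls of radius $u$ about these
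values are disjoint. Each has $Q$-probability at least $0.9$ on some
input, and hence at least $0.9e^{-\eps n}$ on every input. So
$|\mathcal C|\le\frac{10}9e^{\eps n}$.

Second, if $d_r(x,x')<\gamma m/(2nr)$, then
$\dist(\theta(P_x),\theta(P_{x'}))\le3u$. Indeed, fewer than $m/(2n)$
records move by more than $\gamma$. So $P_{x'}$ is within total variation
$1/(2n)$ of a $\gamma$-perturbation $P''$ of $P_x$. The output laws of $Q$
under $P_{x'}$ and $P''$ are then within total variation $1/2$. The balls
of radius $u$ about $\theta(P_{x'})$ and $\theta(P'')$ must therefore
intersect.

Third, if $X\sim P^m$, then $\dist(\theta(P_X),\theta(P))\le2u$ with
probability at least $0.88$. To see this, run $Q$ on $n$ independent draws
from $P_X$. Given $X$, the output is within $u$ of $\theta(P_X)$ with
probability at least $0.9$. Unconditionally, the draws are within total
variation $n^2/(2m)\le0.005$ of $P^n$. So the two balls are disjoint with
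probability at most $0.105/0.9<0.12$.

For $\vartheta\in\mathcal C$, let
\[
s_\vartheta(x)=\inf\{d_r(x,x'):\ \dist(\theta(P_{x'}),\vartheta)\le2u\},
\]
and discard any $\vartheta$ for which this set is empty. Output
$\vartheta$ with probability proportional to
$\exp(-\eps s_\vartheta(x)/2)$. Each score is $1$-Lipschitz for $d_r$, so
the channel is $\eps$-smooth at radius $r$.

By maximality of $\mathcal C$, some score is zero. If $|\mathcal C|=1$,
the output has score zero. Otherwise $\eps n\ge\log1.8$, and the output
has score at least $\gamma m/(2nr)$ with probability at most
$\frac{10}9e^{\eps n}e^{-25\eps n}<0.01$. By the second consequence, an
output with a smaller score is within $5u$ of $\theta(P_x)$. The third
consequence completes the proof. \qed

\end{document}
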